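\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eps}{\varepsilon}

\title{Controlling Information Cascades on Every Graph\\ under Random Decision Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nodes of a graph guess an unknown bit in uniformly random order. Each node sees
a private binary signal of fixed accuracy and the guesses of its earlier neighbors.
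Wan, Xia, Li and Moscibroda showed that majority voting on a random graph of the right
density makes only $\Theta(\log n)$ mistakes. We identify a local property that
accounts for such behavior, and we extend their result to every graph.

No algorithm makes fewer than $\Omega(\sum_v 1/(d_v+1))$ mistakes in expectation,
where $d_v$ is the degree of $v$. We prove that majority voting attains this bound
whenever each node of large degree $d$ shares at most a $c/\log d$ fraction of its
neighbors with any other node. No regularity, girth or expansion is required, and the
order $1/\log d$ cannot be raised. We then show that on an arbitrary graph, deleting
edges independently by a rule that reads only the degrees of the two endpoints
brings majority voting down to $O(\sum_v \log(d_v+2)/(d_v+1))$ mistakes. This is
within a logarithmic factor of the best algorithm on the original graph, and it is
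optimal on every disjoint union of cliques. Finally, every graph of maximum degree
$\Delta\ge2$ has a spanning subgraph on which each fully rational node errs with
probability $O(\log^3\Delta/(d_v+1))$ in every equilibrium, even if the nodes do not
know the order.
\end{abstract}

\section{Introduction}\label{sec:intro}

People who decide one after another learn from each other's choices, and this can
make the whole group wrong. Suppose that two customers happen to pick the worse of
two products. A third customer who sees them both has good reason to overrule her
own impression. Her purchase then tells the fourth customer nothing new, and the
error is passed on indefinitely. Such information cascades are a basic prediction of
the theory of sequential decisions~\cite{Ban,BHW}, and they are easy to produce in
the laboratory~\cite{AH}.

Wan, Xia, Li and Moscibroda~\cite{WXLM} placed the players on a graph, where each
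follows the majority of her own signal and the guesses of her earlier neighbors. The
empty graph and the complete graph both produce $\Theta(n)$ wrong guesses. They found
that the random graph $G(n,q)$, for a suitable $q=\Theta(1/\log n)$, produces only
$\Theta(\log n)$, and that no topology or algorithm does better. So a population in
which everyone could hear everyone is rescued by hiding most of the links.

Most populations are not of this kind. The network is given in advance, it has hubs
and tightly knit communities, and nobody controls who decides first. A platform may
hide a link, but it cannot easily turn strangers into friends. Accordingly,
\cite{WXLM} closes by asking about random decision orders, about modifying the edges
of a fixed topology, and about planting nodes that sacrifice themselves for the
others. Two questions lie behind these. Which networks are already safe from
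cascades? Can the others be repaired by hiding links?

In this paper we address both questions for a uniformly random order. The benchmark
is simple. A node of degree $d$ precedes all its neighbors with probability
$1/(d+1)$, and it then has nothing but its signal. So under any algorithm it errs
with probability $\Omega(1/(d+1))$. We show that this bound, which ignores cascades
altogether, is nearly attainable on every graph.

The quantity that we use to control cascades is the \emph{overlap} of a node: the
largest fraction of its neighbors that one other node can influence directly. If
every node of large degree $d$ has overlap at most $c/\log d$, then the Majority
Algorithm is within a constant factor of the best algorithm for that graph
(Section~\ref{sec:overlap}). This covers all forests, all graphs without 4-cycles and
all hypercubes. On such graphs, planted nodes and central coordination gain at most a
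constant factor.

An arbitrary graph can be repaired by a local rule. Keep the edge $uv$ with
probability $q_0/(1+\ln\min(d_u,d_v))$, for a small constant $q_0$. The Majority
Algorithm then makes $O(\sum_v\log(d_v+2)/(d_v+1))$ mistakes
(Section~\ref{sec:thin}). For the complete graph this is the random graph theorem
of~\cite{WXLM}. In particular, if any algorithm lets almost all nodes of a network
guess correctly, then majority voting does so after thinning.

A different subgraph gives a similar guarantee for fully rational nodes, node by node
and in every equilibrium, with a loss of $\log^3\Delta$ for maximum degree $\Delta$
(Section~\ref{sec:rational}). Finally, we show that the logarithms in the overlap
condition and in the thinning bound are both necessary (Section~\ref{sec:lower}).

\section{Related Work}

Limiting observation in order to improve learning is an old idea. Sgroi~\cite{Sgroi}
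isolates a group of early players, and Acemoglu et al.~\cite{ADLO} give conditions
for asymptotic learning with random neighborhoods. Peres et al.~\cite{PRSS} find the
optimal error rate on the complete graph when players occasionally reveal their
signals. In these works the design is tied to the decision order.

Bahar et al.~\cite{BAST} introduced the model of a fixed undirected graph with a
random order, and showed that rational players learn on an unbalanced complete
bipartite ``celebrity'' graph. Arieli, Sandomirskiy and Smorodinsky~\cite{ASS} gave a
local sufficient condition: a node that bridges $d$ well separated social circles
errs with probability $O(d^{-1/2})$. The bounds on the total number of mistakes in
these two papers are polynomial in $n$, whereas Theorem~\ref{thm:rational} gives
graphs with $O(\log^3n)$ mistakes in the same model. Our construction adapts the
celebrities of~\cite{BAST}. As in~\cite{ASS}, we bound the error of a rational node
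by comparing it with a majority vote.

Lu et al.~\cite{LCLG} show that bounded average degree rules out learning in random
order, by the observation that we use in Claim~\ref{clm:first}. Guo, Xiong and
Gao~\cite{GXG} make an arbitrary network of rational players learn by adding nodes
and edges. We only delete edges, and we bound the number of mistakes against the best
possible for the given graph.

There is also work on majority dynamics in which nodes revise their opinions
repeatedly, for example on sparse expanders~\cite{FILW} and random graphs~\cite{MP}.
In our model every guess is final, so early mistakes count. On the technical side,
Lemma~\ref{lem:conc} plays the role of the tail bound for read-$k$
families~\cite{GLSS}. That bound needs independent inputs, and here the inputs are
guesses that may all depend on each other.

\section{Preliminaries}\label{sec:prel}

Let $G=(V,E)$ be a finite simple graph with $n$ nodes and maximum degree $\Delta$. We
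write $N(v)$ for the neighborhood of $v$, $N[v]=N(v)\cup\{v\}$ and $d_v=|N(v)|$. The
ground truth is a uniformly random bit. Each node has a private signal that equals
the truth with probability $p\in(1/2,1)$, independently of the other nodes. Put
$r=1-p$. The nodes guess in a uniformly random order, independent of the truth and
the signals. Each node sees which of its neighbors came earlier and what they guessed.

We write $\err_v$ for the probability that $v$ is wrong, and $\err_G=\sum_v\err_v$.
Unless stated otherwise, the positive constants $c,C$ and those in asymptotic
notation depend only on $p$. They may change from line to line.

Under the \emph{Majority Algorithm}, a node outputs the majority of the guesses it
sees and its own signal, with ties broken in favor of the signal. If the right
guesses it sees outnumber the wrong ones by $S\in\mathbb Z$, it is wrong with
probability
\[
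\psi(S)=\begin{cases}1&S\le-2,\\ r&|S|\le1,\\ 0&S\ge2.\end{cases}
\]
A \emph{general algorithm} lets each node apply any randomized rule to its signal and
the guesses it sees. The rule may depend on $G$ and on the entire order. Let
$\OPT(G)$ be the least value of $\err_G$ over general algorithms. Ignoring edges and
planting nodes that reveal their signals are both special cases. Define
\[
\cI(G)=\sum_v\frac1{d_v+1},\qquad \cL(G)=\sum_v\frac{\ln(d_v+2)}{d_v+1}.
\]
The first sum is the Caro--Wei bound for independent sets; see~\cite{AS}.

\begin{clm}\label{clm:first}
Every general algorithm has $\err_v\ge r/(d_v+1)$ for all $v$. Hence
$\OPT(G)\ge r\,\cI(G)$.
\end{clm}
\begin{proof}
With probability $1/(d_v+1)$, node $v$ precedes all its neighbors. It then sees only
its signal, and errs with probability at least $r$.
\end{proof}

\section{Graphs with Small Overlap}\label{sec:overlap}

In this section and the next, all nodes apply the Majority Algorithm.

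\begin{defn}
The \textbf{overlap} of a node $v$ is
$\eps_v=\max_{w\ne v}|N(v)\cap N[w]|/d_v$. If $d_v=0$ we set $\eps_v=1$.
\end{defn}

\begin{thm}\label{thm:overlap}
There are constants $c,C$ such that for every graph $G$ and every node $v$,
\[
\err_G\le C\,\cI(G)+C\sum_u d_u^{\,C}e^{-c/\eps_u},
\qquad
\err_v\le\frac{C}{d_v+1}+C\max_u d_u^{\,C}e^{-c/\eps_u}.
\]
\end{thm}

Taking $c_1=c/(C+1)$ and using Claim~\ref{clm:first}, we get the following.

\begin{cor}\label{cor:overlap}
Let $d_0\ge2$, and suppose that $\eps_v\le c_1/\ln d_v$ whenever $d_v\ge d_0$. Then
$\err_G=\Theta(\cI(G))=\Theta(\OPT(G))$, with constants depending only on $p$ and
$d_0$. If $G$ is also $d$-regular, then $\err_v=\Theta(1/(d+1))$ for every $v$.
\end{cor}

For example, if any two nodes have at most $k$ common neighbors, then
$\eps_v\le(k+1)/d_v$, and the corollary applies with $d_0$ depending only on $p$
and $k$.

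The proof has three steps. A node is reliable if its neighbors are mostly reliable at
the moments when they decide. Small overlap makes this property of a neighborhood
very likely to persist. It still fails somewhere in a large graph, so a union bound is
not available, and we must limit how far each failure spreads.

\subsection{The process in continuous time}\label{subsec:setup}

We allow random edges, as Section~\ref{sec:thin} will need them. Let
$a_{uv}=a_{vu}\in[0,1]$ with $a_{vv}=0$, and let the graph $H$ contain each edge $uv$
independently with probability $a_{uv}$. The process runs on $H$, and probabilities
include the choice of $H$. Put
\[
D_v=\sum_u a_{vu},\qquad \pi_{vu}=\frac{a_{vu}}{D_v},\qquad
\pi_v(U)=\sum_{u\in U}\pi_{vu},\qquad \pi_v^*=\max_u\pi_{vu}.
\]
A node with $D_v=0$ errs with probability $r$ and affects nobody, so we discard such
nodes. For $U\subseteq V$ define
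\[
\eps(v,U)=\max_{w\ne v}\Big(\pi_{vw}+\sum_{u\in U}\pi_{vu}a_{uw}\Big)\ \ge\ \pi_v^*.
\]
If $(a_{uv})$ is the adjacency matrix of $G$, then $H=G$, $D_v=d_v$ and
$\eps(v,V)=\eps_v$.

We generate the order from independent exponential arrival times $t_v$ of rate~1. A
node is \emph{waiting} until it arrives. When a node arrives, we expose whether its
guess is right, and then its edges to the waiting nodes. For a waiting node $u$, let
$S_u(s)$ be the number of right guesses minus the number of wrong guesses among its
$H$-neighbors that have arrived by time $s$. Set
\[
R_u(s)=\sum_w\pi_{uw}\,\I[t_w>s],\qquad
W_u(s)=\sum_w\pi_{uw}\,\I[t_w>s]\,\psi(S_w(s)).
\]
Then $S_u$ steps down at rate $D_uW_u$ and up at rate $D_u(R_u-W_u)$.

We use the constants
\[
\alpha=\frac{\sqrt r}{\sqrt r+\sqrt p},\quad \beta=1-\alpha,\quad
\gamma=\frac{\alpha-r}{6},\quad \theta=\frac12\ln\frac\beta\alpha,\quad
\kappa=1-2\sqrt{\alpha\beta}.
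\]
They are positive because $r<\alpha<1/2$. The threshold $\alpha$ comes from the
analysis of $G(n,q)$ in~\cite{WXLM}. Fix $T\ge1$ with $e^{\theta-T}\le\kappa/16$, and
put $\eta=\gamma e^{-T}$ and $c_0=3\eta^2/64$.

The first lemma describes an ideal node whose neighbors are independently wrong with
probability $\alpha$, up to a small perturbation. It also fixes our last constant
$\delta$ (proof in Appendix~\ref{app:ideal}).

\begin{lem}\label{lem:ideal}
There is a constant $\delta\in(0,1)$ with the following property. Given a node $u$
and $t\in(0,T]$, put
\[
\tau=D_u(1-e^{-t}),\quad z=\delta\max(1,D_ut),\quad x=(\beta\tau-z)_+,\quad
y=\alpha\tau+z,
\]
and let $Y_u(t)=\Poi(x)-\Poi(y)$ be a difference of independent Poisson variables.
Then $\E e^{-\theta Y_u(t)}\le e^{1-\kappa\tau/2}$ and $\E\psi(Y_u(t))\le r+\gamma$.
\end{lem}

\begin{defn}
Node $u$ is \textbf{unsafe} at time $s$ if it is waiting and
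\[
W_u(s)>\alpha e^{-s}\quad\text{or}\quad R_u(s)-W_u(s)<\beta e^{-s}+\pi_u^*.
\]
It is \textbf{spoiled} at time $t$ if its unsafe times in $[0,t]$ have total length at
least $\delta\max(t,1/D_u)$. Let $B_u(t)$ be the indicator of this event, and let
$\bar B_u(t)=\E B_u(t)$.
\end{defn}

Unspoiled nodes do at least as well as the ideal node. This gives the next two lemmas
(proofs in Appendices~\ref{app:single} and~\ref{app:conc}). The second is the main
step, and it is where the overlap enters. Write
\[
X_u(t)=\I[t_u>t]\,(1-B_u(t))\,\psi(S_u(t)).
\]

\begin{lem}\label{lem:single}
For every node $v$,
$\displaystyle \err_v\le\frac{C}{D_v+1}+\bar B_v(T)+\int_0^T\bar B_v(t)\,dt$.
\end{lem}

\begin{lem}\label{lem:conc}
For every node $v$, every $U\subseteq V$ and every $t\in(0,T]$,
\[
\Pr\Big[\sum_{u\in U}\pi_{vu}X_u(t)>e^{-t}\big(r\pi_v(U)+2\gamma\big)\ \Big|\ t_v>t\Big]
\le e^{-c_0/\eps(v,U)}.
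\]
\end{lem}

\subsection{Proof of Theorem~\ref{thm:overlap}}

We say that a \emph{local failure} $F_v(t)$ occurs if $t_v>t$ and
\begin{equation}\label{eq:failure}
R_v(t)<(1-\gamma)e^{-t}+\pi_v^*
\qquad\text{or}\qquad
\sum_u\pi_{vu}X_u(t)>(r+4\gamma)e^{-t}.
\end{equation}
For independent variables $Z_u\in[0,1]$, Hoeffding's inequality and
$\sum_u\pi_{vu}^2\le\pi_v^*$ give
\begin{equation}\label{eq:hoeffding}
\Pr\Big[\sum_u\pi_{vu}(Z_u-\E Z_u)\ge\eta/2\Big]\le e^{-\eta^2/(2\pi_v^*)}
\le e^{-c_0/\pi_v^*}.
\end{equation}
Hence, for $t\le T$,
\begin{equation}\label{eq:R}
\Pr\big[R_v(t)<(1-\gamma)e^{-t}+\pi_v^*\big]\le3e^{-c_0/\pi_v^*}.
\end{equation}
Indeed, if $\pi_v^*\le\eta/2$ we apply \eqref{eq:hoeffding} to $Z_u=\I[t_u\le t]$, and
otherwise the right side exceeds~1.

The next lemma says that a failure at time $s$ is amplified by a factor at most
polynomial in $1/s$, whatever the size of the graph. Put
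\[
A=\frac2{\delta\eta},\qquad s_v=\frac{\delta}{2D_v},\qquad
\Gamma_v=\sup_{s_v\le s\le T}s^{-A}\Pr[F_v(s)],
\]
with $\Gamma_v=0$ if $s_v>T$.

\begin{lem}\label{lem:spread}
We have
$\displaystyle\sum_v\err_v\le C\sum_v\Big(\frac1{D_v+1}+D_v\Gamma_v\Big)$, and
$\displaystyle\err_v\le\frac C{D_v+1}+C\max_u\Gamma_u$ for every $v$.
\end{lem}

\begin{proof}
Suppose that $v$ is waiting at time $s\le T$, that $F_v(s)$ does not occur, and that
$\sum_u\pi_{vu}B_u(s)\le\eta$. Then $W_v(s)\le(r+5\gamma)e^{-s}$ and
$R_v(s)-W_v(s)\ge(1-r-6\gamma)e^{-s}+\pi_v^*$. Since $\alpha=r+6\gamma$, node $v$ is
not unsafe. By Markov's inequality,
\[
\Pr[v\text{ is unsafe at }s]\le\Pr[F_v(s)]+\frac1\eta\sum_u\pi_{vu}\bar B_u(s).
\]
If $v$ is spoiled at time $t$, its unsafe times in $[s_v,t]$ have total length at least
$\delta\max(t,1/D_v)-s_v\ge\delta t/2$. Using Markov's inequality again,
\begin{equation}\label{eq:recursion}
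\bar B_v(t)\le\frac At\int_0^t\Big(\Gamma_vs^A+\sum_u\pi_{vu}\bar B_u(s)\Big)\,ds.
\end{equation}
Let $\Phi(t)=\sum_vD_v\bar B_v(t)$ and $\Gamma=\sum_vD_v\Gamma_v$. The graph is
undirected, so $\sum_vD_v\pi_{vu}=D_u$. Therefore
\[
\Phi(t)\le\frac At\,\Psi(t),\qquad\text{where }\ 
\Psi(t)=\int_0^t\big(\Gamma s^A+\Phi(s)\big)\,ds.
\]
It follows that $(t^{-A}\Psi(t))'\le\Gamma$ almost everywhere. No node $v$ is spoiled
before time $\delta/D_v$, so $\Phi$ vanishes near $0$ and $t^{-A}\Psi(t)\to0$ as
$t\to0$. Thus $\Psi(t)\le\Gamma t^{A+1}$ and $\Phi(t)\le AT^A\Gamma$.

A node with $D_v<\delta/T$ is never spoiled by time $T$, so
$\sum_v\bar B_v(t)\le(T/\delta)\Phi(t)$. Lemma~\ref{lem:single} now gives the first
bound. For the second, apply the same argument to \eqref{eq:recursion} with
$\Phi=\max_v\bar B_v$ and $\Gamma=\max_v\Gamma_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
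Let $(a_{uv})$ be the adjacency matrix of $G$. By \eqref{eq:R} and
Lemma~\ref{lem:conc} with $U=V$, we have $\Pr[F_v(t)]\le4e^{-c_0/\eps_v}$. So
$\Gamma_v\le4(2d_v/\delta)^Ae^{-c_0/\eps_v}$, and Lemma~\ref{lem:spread} gives both
bounds.
\end{proof}

\section{Thinning Arbitrary Graphs}\label{sec:thin}

We now drop all assumptions on the graph. Degrees $d_v$ always refer to the original
graph $G$.

\begin{thm}\label{thm:thin}
There are constants $q_0\in(0,1)$ and $C$ with the following property. Given any graph
$G$, form $H$ by keeping each edge $uv$ independently with probability
\[
\frac{q_0}{1+\ln\min(d_u,d_v)}.
\]
Then the Majority Algorithm satisfies $\E[\err_H]\le C\,\cL(G)$. In particular, some
spanning subgraph $H$ has $\err_H\le C\,\cL(G)=O(\ln(\Delta+2))\cdot\OPT(G)$.
\end{thm}

Together with Claim~\ref{clm:first}, this determines which networks can be repaired.

\begin{cor}
For a sequence of graphs $G_n$ with $n$ nodes, the following are equivalent.
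\begin{enumerate}
\item[(a)] For every fixed $d$, only $o(n)$ nodes of $G_n$ have degree at most $d$.
\item[(b)] The Majority Algorithm makes $o(n)$ expected mistakes on some spanning
subgraph of $G_n$.
\item[(c)] $\OPT(G_n)=o(n)$.
\end{enumerate}
\end{cor}

\subsection{Proof of Theorem~\ref{thm:thin}}

Keeping every edge with probability $q$ reduces the overlap to about $q$ or less. If
all degrees are comparable, Lemma~\ref{lem:spread} therefore applies directly. The
difficulty comes from a hub whose neighbors have small degree, since these edges are
thinned only a little. We show that such a hub rarely fails early, and we charge its
late failures to its neighbors.

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Let $k=\lceil4A\rceil$ and $q_0=c_0/(2k)$, so that $kq_0\le\eta/4$. For real $d\ge1$
let $q(d)=q_0/(1+\ln d)$. Then $q(d)$ is decreasing and $d\,q(d)$ is increasing. We
use Section~\ref{subsec:setup} with $a_{uv}=q(\min(d_u,d_v))$ on the edges of $G$ and
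$a_{uv}=0$ elsewhere. We have
\begin{equation}\label{eq:degrees}
d_v\,q(d_v)\le D_v\le d_v,\qquad \pi_v^*\le\frac{1+\ln d_v}{d_v},\qquad
e^{-c_0/(2\pi_v^*)}\le Cd_v^{-k}.
\end{equation}
So $\sum_v1/(D_v+1)\le C\cL(G)$. By Lemma~\ref{lem:spread}, it suffices to show that
$\sum_vD_v\Gamma_v\le C\cI(G)$.

\medskip\noindent\emph{Neighbors of large degree.}
Fix $v$, a time $t\in[s_v,T]$ and a real number $\ell\in[1,d_v]$. Split $N(v)$ into
$U_\ell=\{u\in N(v):d_u\ge\ell\}$ and $L_\ell=N(v)\setminus U_\ell$. We claim that
\[
\sum_{u\in U_\ell}\pi_{vu}a_{uw}\le q(\ell)\qquad\text{for every }w.
\]
If $d_w\ge\ell$, this holds because each $a_{uw}\le q(\ell)$. If $d_w<\ell$, the sum
has at most $d_w$ nonzero terms. Each is at most $q(\ell)q(d_w)/D_v$, and
$d_wq(d_w)\le d_vq(d_v)\le D_v$. This proves the claim.

Thus $\eps(v,U_\ell)\le2\max(\pi_v^*,q(\ell))$. Also $e^{-c_0/(2q(\ell))}\le\ell^{-k}$.
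By Lemma~\ref{lem:conc}, \eqref{eq:R} and \eqref{eq:degrees},
\begin{equation}\label{eq:split}
\Pr[F_v(t)]\le C\ell^{-k}+
\Pr\Big[\sum_{u\in L_\ell}\pi_{vu}X_u(t)>e^{-t}\big(r\pi_v(L_\ell)+2\gamma\big)\Big].
\end{equation}
We use \eqref{eq:split} with two values of $\ell$.

\medskip\noindent\emph{A bound for all times.}
Let $\ell_v$ be the largest integer $\ell\in[1,d_v]$ with $\pi_v(L_\ell)\le\eta$. It
exists because $L_1$ is empty. For $\ell=\ell_v$ the event on the right of
\eqref{eq:split} is impossible, so
\begin{equation}\label{eq:late}
\Pr[F_v(t)]\le C\ell_v^{-k}.
\end{equation}
Either $\ell_v=d_v$, or the neighbors of degree at most $\ell_v$ have $\pi_v$-weight
greater than $\eta$. In both cases
\begin{equation}\label{eq:charge}
\ell_v^{-2}\le d_v^{-2}+\frac1\eta\sum_u\pi_{vu}d_u^{-2}.
\end{equation}

\medskip\noindent\emph{A bound for early times.}
Let $Z_u$ indicate that $u$ is waiting at time $t$ and has an $H$-neighbor that has
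arrived. Then $X_u(t)\le r\,\I[t_u>t]+Z_u$. By \eqref{eq:hoeffding} and
\eqref{eq:degrees},
\[
\sum_{u\in L_\ell}\pi_{vu}\,r\,\I[t_u>t]\le e^{-t}r\pi_v(L_\ell)+\eta
\]
except with probability $Cd_v^{-k}$.

Call $u\in L_\ell$ \emph{crowded} if at least $k$ of its $G$-neighbors have arrived by
time $t$. This has probability at most $(\ell t)^k$. By Markov's inequality, the
crowded nodes have $\pi_v$-weight at most $\eta/4$ except with probability
$C(\ell t)^k$. Now condition on all arrival times. The $Z_u$ depend on disjoint sets
of edges, so they are independent. If $u$ is not crowded, $Z_u$ has mean at most
$kq_0\le\eta/4$. Applying \eqref{eq:hoeffding} once more, we get
$\sum_{u\in L_\ell}\pi_{vu}Z_u\le\eta$ except with total probability
$C(\ell t)^k+Cd_v^{-k}$.

Since $\eta\le\gamma e^{-t}$, inequality \eqref{eq:split} yields
$\Pr[F_v(t)]\le C\ell^{-k}+C(\ell t)^k$. For $t\le1$, take $\ell=\min(d_v,t^{-1/2})$
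and note that $t\ge s_v$ implies $1/d_v\le2t/\delta$. This gives
\begin{equation}\label{eq:early}
\Pr[F_v(t)]\le Ct^{k/2},
\end{equation}
which holds trivially for $t>1$ as well.

\medskip\noindent\emph{Summing up.}
The geometric mean of \eqref{eq:late} and \eqref{eq:early} is
$\Pr[F_v(t)]\le C\ell_v^{-k/2}t^{k/4}$. Hence $\Gamma_v\le C\ell_v^{-2}$. By
\eqref{eq:charge} and $\sum_vD_v\pi_{vu}=D_u$,
\[
\sum_vD_v\Gamma_v\le C\sum_uD_ud_u^{-2}\le C\cI(G).\qedhere
\]
\end{proof}

\section{Rational Nodes}\label{sec:rational}

In this section each node maximizes its own probability of being right, and the graph
on which the game is played is common knowledge. A node knows its signal and the
identities and guesses of its earlier neighbors. It may also be told an arbitrary
fixed function of the ordered list of all nodes that precede it. We call this its
\emph{side information}. With no side information this is the model
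of~\cite{BAST,ASS}. At the other extreme, each node knows the whole order so far. An
\emph{equilibrium} is a Bayes--Nash equilibrium, possibly in mixed strategies.

\begin{thm}\label{thm:rational}
There is a constant $C$ such that every graph $G$ has a spanning subgraph $H$ with the
following property. For every choice of side information, every equilibrium on $H$ and
every node $v$,
\[
\err_v\le\frac{C\ln^3(\Delta+2)}{d_v+1},
\]
where $d_v$ and $\Delta$ refer to $G$.
\end{thm}

By Claim~\ref{clm:first}, each node is within a factor $O(\ln^3(\Delta+2))$ of the
best that any algorithm on $G$ could do for it. For $G=K_n$ we obtain a network on
which rational nodes make $O(\log^3n)$ mistakes.

We use only one property of equilibria. Let $O$ be an event and $\hat c$ a guess, both
determined by the information of $v$. Since $v$ could switch to $\hat c$ on $O$,
\begin{equation}\label{eq:deviation}
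\Pr[v\text{ is wrong},\,O]\le\Pr[\hat c\text{ is wrong},\,O].
\end{equation}
In particular, a node with no earlier neighbor outputs its signal.

\subsection{The two-speed subgraph}

A neighbor is useful to $v$ if it has seen nobody, because it then reveals an
independent signal. It is also useful if it has seen so much that it is almost surely
right. Between these two stages its guess is hard to control. We therefore let nodes
collect observations at two very different speeds, so that at any time a constant
fraction of the neighbors of $v$ are in one of the useful stages.

Notation in this section is independent of Section~\ref{sec:overlap}. We discard
isolated nodes of $G$ and let the arrival times $t_v$ be independent and uniform on
$[0,1]$. Put
\[
\zeta=\frac{2p-1}{100},\qquad m=\lceil C_1\ln(\Delta+2)\rceil,\qquad K=m/\zeta^2,
\]
where $C_1$ is a large constant. Independently, label each node \emph{fast} ($x_v=1$)
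with probability $1/K$ and \emph{slow} ($x_v=1/K$) otherwise. Given the labels, form
$H$ by keeping each edge $uv$ independently with probability $x_ux_v$. The
\emph{maturity time} of $v$ is
\[
t_v^*=\frac{mK}{x_vd_v},\qquad\text{so that}\qquad
\frac1\Delta\le t_v^*\le\frac{mK^2}{d_v}.
\]

Let $\cT=\{(1-\zeta)^j:j\ge0\}\cap[1/\Delta,1]$, so $|\cT|\le1+\zeta^{-1}\ln\Delta$. A
pair $(v,t)$ with $t\in\cT$ is \emph{active} if $t\ge t_v^*$. For such a pair, call
$u\in N(v)$ \emph{light} if $d_ut\le\zeta K^2$, and \emph{heavy} otherwise. We choose a
\emph{panel} of neighbors as follows.
\begin{itemize}
\item \emph{Light case:} at least half of $N(v)$ is light. The panel consists of the
slow light $H$-neighbors of $v$.
\item \emph{Heavy case:} otherwise. The panel consists of the fast heavy $H$-neighbors
of $v$.
\end{itemize}
Let $\mu$ be the expected $H$-degree of $v$ and $\nu$ the expected size of the panel,
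both given $x_v$ alone. Then $\mu\ge\nu\ge x_vd_v/(4K)$, so $\mu t\ge\nu t\ge m/4$. Put
$t^-=(1-3\zeta)t$ and $t^+=\min(1,(1+2\zeta)t)$. The \emph{core} consists of the panel
members that arrive during $[\zeta t,t^-]$.

\begin{defn}
An active pair $(v,t)$ is \textbf{typical} if the following hold.
\begin{enumerate}
\item[(T1)] For each $s\in\{t^-,(1-\zeta)t,t,t^+\}$, the number of $H$-neighbors of $v$
that arrive by time $s$ is within $\zeta\mu t/2$ of $\mu s$.
\item[(T2)] The panel has at most $2\nu$ members. At most $(1+3\zeta)\nu t$ of them
arrive by time $t^+$, and at least $(1-5\zeta)\nu t$ of them are in the core.
\item[(T3)] In the light case, at most $6\zeta\nu t$ core members have an earlier
$H$-neighbor other than $v$.
\end{enumerate}
\end{defn}

These conditions do not involve the signals or the strategies. So one subgraph can
serve all equilibria (proof in Appendix~\ref{app:typical}).

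\begin{lem}\label{lem:typical}
There is a constant $c>0$ such that, for every sufficiently large $C_1$, the labels and
$H$ can be fixed so that each active pair is typical with probability at least
$1-e^{-cm}$ over the arrival times.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:rational}}

\begin{proof}
Fix the labels and $H$ as in Lemma~\ref{lem:typical}, and fix an equilibrium. Let
\[
\Phi(t)=\max_v\Pr[v\text{ is wrong and }t_v^*\le t_v\le t].
\]
We show that for every $t\in\cT$,
\begin{equation}\label{eq:rational}
\Phi(t)\le13\,\Phi((1-\zeta)t)+3e^{-cm},
\end{equation}
where $c>0$ does not depend on $C_1$. Only nodes $v$ with $(v,t)$ active contribute to
$\Phi(t)$, so fix such a node.

Let $O$ be the event that the number of earlier $H$-neighbors of $v$ lies between
$(1-2\zeta)\mu t$ and $(1+\zeta)\mu t$. Node $v$ observes whether $O$ occurs, and can
use it as a clock. Indeed, under (T1),
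\[
(1-\zeta)t<t_v\le t\quad\Longrightarrow\quad O\quad\Longrightarrow\quad t^-<t_v\le t^+.
\]
Let $\hat c$ be the majority guess of the panel members that $v$ sees, with ties broken
arbitrarily. By \eqref{eq:deviation} and two uses of Lemma~\ref{lem:typical},
\[
\Pr[v\text{ is wrong},\ (1-\zeta)t<t_v\le t]\le2e^{-cm}+\Pr[\hat c\text{ is wrong},\ O'],
\]
where $O'$ is the event that $(v,t)$ is typical and $t^-<t_v\le t^+$. On $O'$, node $v$
sees the whole core and at most $8\zeta\nu t$ other panel members.

\emph{Light case.} Condition on arrival times for which $O'$ holds. At least
$(1-11\zeta)\nu t$ core members have no earlier neighbor, and they output their
independent signals. Node $v$ sees at most $14\zeta\nu t$ further panel members. By
Hoeffding's inequality, except with probability $e^{-cm}$, the right signals outnumber
the wrong ones by at least $(2p-1)(1-11\zeta)\nu t/2>14\zeta\nu t$. In that case
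$\hat c$ is right. So $\Pr[\hat c\text{ is wrong},O']\le e^{-cm}$.

\emph{Heavy case.} Every core member $u$ is fast and heavy, so
$t_u^*=mK/d_u<\zeta t\le t_u\le t^-$. Let $Q$ be the event that at least $\nu t/3$ core
members are wrong. If $O'$ holds and $\hat c$ is wrong, then at least
$(1-13\zeta)\nu t/2$ core members are wrong, so $Q$ occurs. The panel is a fixed set,
and it has at most $2\nu$ members because (T2) has positive probability. By Markov's
inequality,
\[
\Pr[Q]\le\frac{2\nu\,\Phi(t^-)}{\nu t/3}\le\frac6t\,\Phi((1-\zeta)t).
\]
Side information concerns only the past, so $Q$ is determined by the history up to time
$t^-$. Given this history, if $v$ has not yet arrived then $t_v$ is uniform on
$(t^-,1]$. Since $t^+-t^-\le5\zeta t$ and $1-t^-\ge3\zeta$,
\[
\Pr[\hat c\text{ is wrong},O']\le\Pr[Q,\ t^-<t_v\le t^+]\le2t\Pr[Q]
\le12\,\Phi((1-\zeta)t).
\]

The two cases prove \eqref{eq:rational}. As $\Phi(t)=0$ for $t<1/\Delta$, iterating
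gives $\Phi(1)\le3\cdot13^{|\cT|}e^{-cm}$. This is at most $1/\Delta$ if $C_1$ is large
enough. Hence
\[
\err_v\le t_v^*+\Phi(1)\le\frac{mK^2+1}{d_v}\le\frac{C\ln^3(\Delta+2)}{d_v+1}.\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We finish by showing that the logarithms in Theorem~\ref{thm:thin} and
Corollary~\ref{cor:overlap} are needed. Both parts below restate lower bounds
of~\cite{WXLM} in our setting. We include short proofs for completeness.

\begin{thm}\label{thm:lower}
There are constants $c,C$ for which the following hold.
\begin{enumerate}
\item[(a)] If $G$ is a disjoint union of cliques of arbitrary sizes, then
$\OPT(G)\ge c\,\cL(G)$.
\item[(b)] For every fixed $B\ge1$ and all large $n$, there is an $n$-node graph $G$
with $\eps_v\le2B/\ln d_v$ for all $v$ and $\OPT(G)=O(\log^2n)$, on which the Majority
Algorithm has $\err_G\ge c\,n^{1-C/B}$.
\end{enumerate}
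\end{thm}

\begin{proof}
(a) Consider one clique, with $k$ nodes. It contributes $\ln(k+1)$ to $\cL(G)$. Fix the
order and the internal randomness of the algorithm, and let $f$ be the expected number
of wrong nodes in the clique. Let $N$ count its nodes whose guess, given the earlier
guesses, depends on their signal. Each such node is wrong with conditional probability
at least $r$, so $\E N\le f/r$.

Given all guesses in the clique, the posterior odds of either value of the truth are at
most $(p/r)^N$. So each guess is wrong with conditional probability at least
$\frac12(r/p)^N$. Jensen's inequality gives $f\ge\frac k2(r/p)^{f/r}$. Together with
$f\ge r$, this implies $f\ge c\ln(k+1)$.

(b) Run the process on $G(n,q)$ with $q=B/\ln n$, and let $M=\lceil24/q\rceil$. Suppose
that $i\ge M$ and that at least $3/4$ of the first $i$ guesses are wrong. The margin $S$
seen by the next node satisfies
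\[
\E e^{S/2}\le\exp\Big(qi\big(\tfrac14(e^{1/2}-1)-\tfrac34(1-e^{-1/2})\big)\Big)
\le e^{-qi/8}\le e^{-3}.
\]
So this node is right with probability at most $\Pr[S\ge-1]\le e^{-5/2}<1/8$.

With probability $r^M$ the first $M$ signals are wrong, and then so are the first $M$
guesses. Given this, compare the later guesses with independent coins of bias $1/8$.
The fraction of wrong guesses ever drops below $3/4$ with probability at most
$\sum_{i\ge M}e^{-i/32}=o(1)$. So the expected number of wrong nodes is at least
$nr^M/2\ge c\,n^{1-C/B}$.

By Chernoff bounds, except with probability $n^{-\omega(1)}$, all degrees are at least
$qn/2$ and all overlaps are at most $2q$. Some graph with these properties therefore
has $\err_G\ge c\,n^{1-C/B}$. It has $\cL(G)=O(\log^2n)$, so $\OPT(G)=O(\log^2n)$ by
Theorem~\ref{thm:thin}.
\end{proof}

\section{Conclusion}

Under a random decision order, the degree sequence determines the least achievable
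number of mistakes up to a logarithmic factor:
$c\,\cI(G)\le\OPT(G)\le C\,\cL(G)$ for every graph. Up to constants, graphs of small
overlap attain the lower end and unions of cliques attain the upper end. The upper
bound needs nothing more than majority voting and the local deletion of edges. For
rational nodes, edge deletion achieves the optimum up to a factor polylogarithmic in
the maximum degree.

The following questions remain open.
\begin{itemize}
\item Does Corollary~\ref{cor:overlap} hold for rational nodes? Can the factor
$\ln^3(\Delta+2)$ in Theorem~\ref{thm:rational} be lowered to $\ln(d_v+2)$?
\item Can the factor $d_u^{\,C}$ be removed from Theorem~\ref{thm:overlap} for regular
graphs? This would show that any overlap tending to zero makes the fraction of wrong
nodes tend to zero.
\item Our rule removes most edges between nodes of large degree. Which graphs can be
repaired when only a fixed fraction of the edges may be removed?
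\end{itemize}

\appendix

\section{Proofs for Graphs with Small Overlap}

\subsection{Proof of Lemma~\ref{lem:ideal}}\label{app:ideal}

\begin{proof}
Write $Y=Y_u(t)$. By concavity, $1-e^{-t}\ge t/(2T)$ on $[0,T]$, so
$z\le\delta(1+2T\tau)$. The choice of $\theta$ gives
$\beta(1-e^{-\theta})-\alpha(e^\theta-1)=\kappa$. Hence
\[
\ln\E e^{-\theta Y}=-x(1-e^{-\theta})+y(e^\theta-1)\le-\kappa\tau+e^\theta z
\le1-\kappa\tau/2,
\]
provided that $4Te^\theta\delta\le\kappa$. This is the first bound.

Since $\psi(S)\le e^{\theta(1-S)}$, it follows that
\begin{equation}\label{eq:psi}
\E\psi(Y)\le e^{\theta+1-\kappa\tau/2}.
\end{equation}
The right side is at most $r$ once $\tau$ exceeds a constant $\tau_0$ that does not
depend on $\delta$.

For $\tau\le\tau_0$, compare $Y$ with $Y'=\Poi(\beta\tau)-\Poi(\alpha\tau)$. We have
$\Pr[Y'=-j]=(\alpha/\beta)^j\Pr[Y'=j]$ and $(\alpha/\beta)^2=r/p$. So
\[
\E\psi(Y')-r=p\Pr[Y'\le-2]-r\Pr[Y'\ge2]\le0.
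\]
We can couple $Y$ and $Y'$ so that they differ with probability at most
$2z\le2\delta(1+2T\tau_0)$. This is at most $\gamma$ if $\delta$ is small enough.
\end{proof}

\subsection{A comparison martingale}\label{app:martingale}

The two remaining lemmas use the following martingale. Its essential feature is that
it jumps only at arrivals in the closed neighborhood of $u$, although the guesses in
that neighborhood may depend on the whole graph.

\begin{lem}\label{lem:martingale}
Fix a node $u$, a time $t\in(0,T]$ and a non-increasing function
$\varphi:\mathbb Z\to[0,1]$. Consider either the original process, or the process
conditioned on $t_v>t$ for one node $v\ne u$. There is a martingale
$(M_u(s))_{0\le s\le t}$ with values in $[0,1]$ such that:
\begin{enumerate}
\item[(i)] $M_u(0)=e^{-t}\,\E\varphi(Y_u(t))$;
\item[(ii)] $M_u(t)\ge\I[t_u>t]\,(1-B_u(t))\,\varphi(S_u(t))$;
\item[(iii)] $M_u$ is Lipschitz between arrivals, and is $0$ once $u$ has arrived. When
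a node $w\ne u$ arrives, $M_u$ jumps only if the edge $uw$ is present. The size of that
jump is determined by the past and by whether $w$ is right.
\end{enumerate}
\end{lem}

\begin{proof}
Conditioning on $t_v>t$ amounts to switching off the clock of $v$ during $[0,t]$. Let
$\lambda^+(s)$ and $\lambda^-(s)$ be the rates at which $S_u$ steps up and down in the
process under consideration, while $u$ is waiting. Always $\lambda^-(s)\le D_u$.
Switching off one clock lowers each rate by at most $D_u\pi_u^*$. So whenever $u$ is
waiting and not unsafe,
\begin{equation}\label{eq:rates}
\lambda^+(s)\ge\beta D_ue^{-s},\qquad\lambda^-(s)\le\alpha D_ue^{-s}.
\end{equation}

Take $\tau,z,x,y$ from Lemma~\ref{lem:ideal}. We regard $x$ and $y$ as budgets that are
spent at these rates:
\[
x(s)=\Big(x-\int_0^s\lambda^+\Big)_+,\qquad y(s)=\Big(y-\int_0^s\lambda^-\Big)_+.
\]
Let $\hat S(s)$ be the number of up-steps of $S_u$ made by time $s$ while $x(\cdot)>0$,
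minus the number of down-steps made by time $s$ while $y(\cdot)>0$. Define
\[
h(j,x',y')=\E\varphi\big(j+\Poi(x')-\Poi(y')\big),\qquad
M_u(s)=\I[t_u>s]\,e^{s-t}\,h\big(\hat S(s),x(s),y(s)\big).
\]
Then
\[
\partial_{x'}h=h(j+1,x',y')-h(j,x',y'),\qquad
\partial_{y'}h=h(j-1,x',y')-h(j,x',y').
\]
So the drift caused by spending each budget cancels the expected effect of the
corresponding steps of $\hat S$. The growth of $e^{s-t}$ cancels the expected effect of
the arrival of $u$, which has rate~1. Hence $M_u$ is a martingale. Properties (i) and
(iii) follow from the definition.

For (ii), suppose that $u$ is waiting and not spoiled at time $t$. Its unsafe times have
total length less than $z/D_u$. By \eqref{eq:rates},
$\int_0^t\lambda^+\ge\beta\tau-z$ and $\int_0^t\lambda^-<\alpha\tau+z$. So $x(t)=0$ and
$y(t)>0$. Every down-step has been counted, and thus $\hat S(t)\le S_u(t)$. Since
$\varphi$ is non-increasing,
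$M_u(t)=h(\hat S(t),0,y(t))\ge\varphi(\hat S(t))\ge\varphi(S_u(t))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:single}}\label{app:single}

\begin{proof}
The probability that $v$ arrives by time $T$ and is wrong equals
$\int_0^T\E[\I[t_v>t]\psi(S_v(t))]\,dt$. By Lemma~\ref{lem:martingale} with
$\varphi=\psi$ and by \eqref{eq:psi}, this is at most
\[
\int_0^T\Big(\bar B_v(t)+e^{-t}e^{\theta+1-\kappa D_v(1-e^{-t})/2}\Big)dt
\le\int_0^T\bar B_v(t)\,dt+\frac C{D_v+1}.
\]

Now consider arrivals after time $T$. Let $j=\kappa D_v/(8\theta)$, and let $N$ be the
number of $H$-neighbors of $v$ that arrive after $T$. If $t_v>T$ and $v$ is wrong, then
$S_v(T)\le j+1$ or $N\ge j$. Apply Lemma~\ref{lem:martingale} with
$\varphi(S)=\I[S\le j+1]$, and Lemma~\ref{lem:ideal} with $t=T$, where $\tau\ge D_v/2$.
This gives
\[
\Pr[t_v>T,\ S_v(T)\le j+1]\le\bar B_v(T)+e^{\theta(j+1)}e^{1-\kappa D_v/4}
=\bar B_v(T)+e^{\theta+1-\kappa D_v/8}.
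\]
The variable $N$ is a sum of independent indicators with total mean $D_ve^{-T}$. So
$\Pr[N\ge j]\le\exp(D_ve^{\theta-T}-\theta j)\le e^{-\kappa D_v/16}$ by the choice of
$T$. Both exponential terms are at most $C/(D_v+1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

\begin{proof}
We work in the process conditioned on $t_v>t$. Since $\pi_{vv}=0$, we may assume
$v\notin U$. Write $\pi_u=\pi_{vu}$ and $\eps=\eps(v,U)$. All sums over $u$ run over
$U$. Let $M_u$ be the martingale of Lemma~\ref{lem:martingale} for $\varphi=\psi$, and
put
\[
g(a)=a+\eta a(1-a),\qquad Z(s)=\sum_u\pi_u\,g(M_u(s)),\qquad
\lambda=\frac{\eta}{16\eps}.
\]
The function $g$ maps $[0,1]$ to itself. It satisfies $a\le g(a)\le a+\eta/4$ and
$|g'|\le2$ there. Its concavity gives $Z$ a negative drift proportional to the squared
jumps of the $M_u$. We show that this drift makes $e^{\lambda Z}$ a supermartingale.

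Suppose that a waiting node $w\ne v$ arrives at time $s$. Let $j_u$ be the resulting
jump of $M_u$. Then $g(M_u)$ jumps by $k_u=g'(M_u)j_u-\eta j_u^2$, where $M_u$ denotes
the value just before the jump, and $Z$ jumps by $J=\sum_u\pi_uk_u$. Write $\E_w$ for
expectation given the past and the arrival of $w$. As $M_u$ is a martingale, its
derivative between arrivals is $-\sum_w\E_wj_u$, summed over waiting nodes $w\ne v$. The
drift of $e^{\lambda Z}$ is therefore
\begin{equation}\label{eq:drift}
e^{\lambda Z}\sum_w\E_w\Big[e^{\lambda J}-1-\lambda\sum_u\pi_ug'(M_u)j_u\Big]
=e^{\lambda Z}\sum_w\E_w\Big[e^{\lambda J}-1-\lambda J-\lambda\eta\sum_u\pi_uj_u^2\Big].
\end{equation}

Fix $w$, condition also on whether $w$ is right, and write $\E'$ for the resulting
expectation. The remaining randomness is in the edges from $w$ to the waiting nodes. By
Lemma~\ref{lem:martingale}(iii), we can write $k_u=\chi_ub_u$ with fixed numbers
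$|b_u|\le1$ and independent indicators $\chi_u$. The mean $a_u$ of $\chi_u$ is $a_{uw}$
if $u\ne w$, and $1$ if $u=w$. By the definition of $\eps$,
\[
\sum_u\pi_ua_u\le\eps\qquad\text{and}\qquad\pi_u\le\eps\ \text{ for all }u.
\]
Put
\[
\xi_u=\lambda\pi_ub_u,\qquad \mu=\sum_ua_u\xi_u=\lambda\E'J,\qquad
\nu=\sum_ua_u\xi_u^2,\qquad Q=\sum_u\pi_ua_ub_u^2\le\eps.
\]
Then $\nu\le\lambda^2\eps Q$, and $\mu^2\le\lambda^2\eps Q$ by Cauchy--Schwarz. Since
$\lambda\eps\le1/2$, we have $|\xi_u|\le1/2$, $|\mu|\le1/2$ and $\nu\le1/4$. Using
$e^a\le1+a+a^2$ for $|a|\le1$ twice,
\[
\E'e^{\lambda J}=\prod_u\big(1+a_u(e^{\xi_u}-1)\big)\le e^{\mu+\nu}
\le1+\mu+\nu+2\mu^2+2\nu^2\le1+\mu+4\lambda^2\eps Q.
\]
Moreover $Q=\E'\sum_u\pi_uk_u^2\le4\,\E'\sum_u\pi_uj_u^2$, because $|g'|\le2$. Since
$16\lambda^2\eps=\lambda\eta$, every term of \eqref{eq:drift} is at most $0$. Hence
$\E e^{\lambda(Z(t)-Z(0))}\le1$.

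By Lemmas~\ref{lem:ideal} and~\ref{lem:martingale},
\[
Z(0)\le e^{-t}\big(r\pi_v(U)+\gamma\big)+\eta/4,\qquad Z(t)\ge\sum_u\pi_uX_u(t).
\]
So the event in the lemma implies $Z(t)-Z(0)\ge\gamma e^{-t}-\eta/4\ge3\eta/4$. By
Markov's inequality, its probability is at most $e^{-3\lambda\eta/4}=e^{-c_0/\eps}$.
\end{proof}

\section{Proof for Rational Nodes}

\subsection{Proof of Lemma~\ref{lem:typical}}\label{app:typical}

\begin{proof}
We first bound the failure probability over labels, edges and arrival times together.
The constants $c,C$ in this proof do not depend on $C_1$. Fix $v$ and $t\in\cT$, and
condition on a value of $x_v$ for which $(v,t)$ is active.

Each count in (T1) and (T2) is a sum of independent indicators, one for each
$G$-neighbor of $v$. The counts in (T1) have means $\mu s$. The counts in (T2) have
means $\nu$, at most $(1+2\zeta)\nu t$, and $(1-4\zeta)\nu t$. Since
$\mu t\ge\nu t\ge m/4$, Chernoff bounds show that (T1) and (T2) hold except with
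probability $Ce^{-cm}$.

For (T3), define the \emph{load} of a light node $u\in N(v)$ to be
\[
\sum_{w\in N(u)\setminus\{v\}}\frac{x_w}{K}\,\I[t_w\le t].
\]
The terms are independent and lie in $[0,1/K]$. As $\E x_w\le2/K$, the mean load is at
most $2d_ut/K^2\le2\zeta$. So the load exceeds $4\zeta$ with probability at most
$e^{-2\zeta K/3}\le e^{-m}$. All these loads are therefore at most $4\zeta$ except with
probability $\Delta e^{-m}$.

Condition on all labels, all arrival times and the edges at $v$, and suppose that this
bound on the loads holds together with (T2). In the light case each core member is slow
and arrives before $t$. So it has an earlier $H$-neighbor other than $v$ with
probability at most its load. These events are independent, because each depends only
on edges of which that member is the later endpoint. Their expected number is at most
$4\zeta(1+3\zeta)\nu t\le5\zeta\nu t$. By a Chernoff bound, (T3) fails with probability
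at most $e^{-cm}$.

Altogether, $(v,t)$ is active and not typical with probability at most
$C\Delta e^{-cm}$. For large $C_1$ this is at most $\xi^2$, where $\xi=e^{-cm/4}$. Call
$(v,t)$ \emph{bad} if it is active and, given the labels and $H$, it fails to be typical
with probability greater than $\xi$. By Markov's inequality, each pair is bad with
probability at most $\xi$.

Generate $H$ by giving each edge $uw$ an independent uniform number in $[0,1]$, and
keeping the edge if this number is at most $x_ux_w$. Whether $(v,t)$ is bad depends only
on the labels and edge numbers inside the ball of radius~2 around $v$ in $G$. So this
event is independent of the family of bad events at nodes at distance greater than~4 from
$v$. Counting itself, at most $(\Delta+1)^4|\cT|$ bad events lie outside that family.

The Lov\'asz Local Lemma~\cite{AS} states that if each of finitely many events has
probability at most $\xi$ and is mutually independent of all but at most $d$ others, and
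$e\xi(d+1)\le1$, then with positive probability none of them occurs. For large $C_1$ we
have $e\xi(\Delta+1)^4|\cT|\le1$. So there is a choice of the labels and of $H$ with no
bad pair.
\end{proof}

\end{document}
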